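# A primal–dual Newton algorithm for sums of Euclidean norms: margin-dependent complexity and an $m^{3/7}$ bound for random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Sun and Zhou gave a globally convergent algorithm for minimizing a sum of $m$ Euclidean norms. It converges quadratically under strict complementarity and a nonsingularity condition. We present a globally convergent primal–dual algorithm that converges quadratically whenever a strictly complementary solution exists, and we bound its total cost. Suppose that some optimal pair lies within distance $R$ of a given reference point, and that all but $k$ of its terms have complementarity margin at least $2t$, where $t$ is at most a small absolute constant. With parameters chosen from $k,R,t$, the algorithm reaches residual $\varepsilon$ after $O(1+\sqrt k+(R/t)^{2/3})$ weighted least squares solves, times logarithmic factors. No condition number of the matrices enters. For fixed block dimension, arbitrary matrices, Gaussian noise about an exact fit and random weights of bounded density, the bound is $m^{3/7}\operatorname{polylog}(m/\varepsilon)$ with probability $0.99$, compared with the interior-point bound of order $\sqrt m$.

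*Keywords:* Sum of norms; Primal–dual algorithm; Smoothing; Strict complementarity; Iteration complexity

## 1. Introduction

Let $b_i\in\mathbb R^d$ and $A_i\in\mathbb R^{n\times d}$ for $i=1,\dots,m$. Write $b=(b_1;\dots;b_m)$, and assume that $A=[A_1,\dots,A_m]$ has rank $n$. We are concerned with the problem

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\sum_{i=1}^m\|b_i-A_i^Tx\|, \tag{1.1}$$

and its dual

$$\max\{b^Ty:\ Ay=0,\ \|y_i\|\le1,\ i=1,\dots,m\}. \tag{1.2}$$

If $x^*$ and $y^*$ solve these problems and $\rho^*=b-A^Tx^*$, we call $z^*=(\rho^*,y^*)$ an *optimal pair*. For each $i$, at least one of $\|\rho_i^*\|$ and $1-\|y_i^*\|$ vanishes. We call

$$\gamma_i=\|\rho_i^*\|+1-\|y_i^*\| \tag{1.3}$$

the *margin* of term $i$. Strict complementarity means that all margins are positive.

Qi, Sun and Zhou [17, Theorems 5.1 and 5.2] proved that their smoothing Newton algorithm converges globally. They obtained a Q-quadratic rate when an accumulation point is strictly complementary and $[A_i:\rho_i^*=0]$ is square and nonsingular. They gave no iteration bound. Other quadratically convergent methods are due to Overton [16], Qi and Zhou [18], and Zhou, Toh and Sun [22]. The last of these removes strict complementarity under a nondegeneracy assumption.

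The high-accuracy iteration bounds known to us come from interior-point methods. Up to logarithmic factors, Xue and Ye [20] need $\sqrt m\log(1/\varepsilon)$ linear systems, and Lee and Sidford [11] need $\sqrt n\log(1/\varepsilon)$ when $d=1$. For linear programming, the square root also appears in the smoothed bound of Dunagan, Spielman and Teng [9]. Chin et al. [7] reduce the power of $m$ to $1/3$, and Manoj and Ovsiankin [14] replace $\sqrt m$ by $\sqrt n$ for all $d$, but both bounds are polynomial in $1/\varepsilon$.

We show that a quantitative form of strict complementarity, imposed on only most of the terms, gives high accuracy in fewer than $\sqrt m$ steps. We construct an algorithm with the following properties.

1. It converges globally on every instance. Let $z^*$ be any optimal pair, $R$ its distance from the reference point of the algorithm, and $k$ the number of its margins below $2t$. For all parameters $t,\theta$ below an absolute constant, residual $\varepsilon$ is reached after
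$$O\Big(\Big(\frac1\theta+\theta k+\frac{\theta^2R^2}{t^2}\Big)\Lambda\ln\Lambda\Big),\qquad \Lambda=\ln\frac{3+k+R}{t\theta\varepsilon}, \tag{1.4}$$
linear systems. The best $\theta$ makes the first factor $O(1+\sqrt k+(R/t)^{2/3})$ (Theorem 4.1).
2. It terminates or converges Q-quadratically whenever a strictly complementary optimal pair exists. Neither the rank condition of [17] nor uniqueness is needed. The same holds without strict complementarity if the generalized Jacobians at a solution are nonsingular (Theorem 5.1).
3. Perturb the vectors $b_i$ and the weights of the terms randomly, with fixed noise level and fixed $d$. If $\|\rho^*\|^2=O(m)$, the cost is $m^{3/7}$ up to logarithmic factors, with probability $0.99$. If the noise is centered at an exact fit, the same bound holds for every matrix, with no assumption on $\rho^*$ (Theorem 6.1).

The last bound improves on both $\sqrt m$ and $\sqrt n$ when $n$ is of order $m$. We do not improve the worst-case bound over all instances.

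The algorithm builds on the proximal method of multipliers [19], Halpern's anchoring [10] and self-concordance [15]. The square summability of the second differences of proximal iterates goes back to Brézis and Lions [3]. The exponent $2/3$ is that of ball-oracle acceleration [5]; see [6] for accelerated Newton-type methods for saddle problems. Quadratic regions are used to stabilize Hessians in [4], and Mądry [13] obtained the exponent $3/7$ for unit-capacity flows by a different argument. The local analysis follows regularized Newton methods under an error bound [12,21]; see also [8]. Our estimate of the margins is an isolation argument in the spirit of [1]. What is new is the combination of acceleration with a barrier that acts only on nearly degenerate terms, arranged so that the two costs add.

Section 2 introduces the smoothing function. Section 3 studies the subproblems and a predictor for their solutions. Section 4 presents the algorithm and its complexity, Section 5 its local convergence, and Section 6 the bounds for random data. Section 7 concludes.

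We use the following notation. $L$ is the range of $A^T$, and $P$ is the orthogonal projector onto $L$. The map $\Pi$ projects each block onto the unit ball. A *solve* is the solution of one linear system with matrix $\sum_iA_iW_iA_i^T$, where each $W_i$ is positive definite and is a multiple of the identity plus a symmetric matrix of rank at most one. Applying $P$ takes one solve. Arithmetic is exact. The symbols $C$, $O(\cdot)$ and $\asymp$ involve only absolute constants. The numbers $\delta_1$ and $\delta_0\le1/100$ are sufficiently small absolute constants, chosen in that order.

## 2. A reformulation and a smoothing function

For $\zeta=(\rho,s)\in(b+L)\times\mathbb R^{md}$, define

$$F(\zeta)=\big(P\Pi(s),\ s-\Pi(s)-\rho\big). \tag{2.1}$$

This is the map (2.7) of [17], with its first block normalized to be independent of the basis of $L$. It is strongly semismooth [17] and $\sqrt2$-Lipschitz. Its zeros are the points $(\rho^*,y^*+\rho^*)$ obtained from optimal pairs, so they form a convex set.

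The residual controls the objective. Let $\rho=b-A^Tx$, $y=\Pi(s)$ and $g=s-y$. Then $\sum_i\|g_i\|=\langle y,g\rangle$ and $\langle y,\rho\rangle\le f^*+\langle Py,\rho-\rho^*\rangle$. Hence

$$f(x)-f^*\le\big(2\sqrt m+f(x)+f^*\big)\|F(\zeta)\|. \tag{2.2}$$

Fix $0<t\le\delta_0$. For $0<M\le10^{-4}$, put $\mu=Mt^2$ and $\kappa=M^{-1/2}$. We replace the complementarity relation $\alpha\beta=0$ by the curve

$$\Gamma_M=\{(\alpha,\beta)\in[0,1]\times[0,\infty):\ \alpha\beta=M(t-\alpha-\beta)_+^2\}. \tag{2.3}$$

On this curve $\alpha\beta\le\mu$, and $\alpha\beta>0$ only if $\alpha,\beta<t$. The curve consists of two pieces of the axes, joined by the arc

$$\alpha=\frac tD,\qquad \beta=\frac{t\xi^2}D,\qquad D=1+\kappa\xi+\xi^2,\qquad 0<\xi<\infty.$$

Along the arc,

$$\chi:=-\frac{d\beta}{d\alpha}=\frac{\xi(2+\kappa\xi)}{\kappa+2\xi},\qquad 1\le\frac{d\ln\chi}{d\ln\xi}\le2. \tag{2.4}$$

Set $\chi=0$ where $\beta=0$, and $\chi=\infty$ where $\alpha=0$. For $\alpha>0$, write $\beta=\beta_M(\alpha)$ on $\Gamma_M$. Define on $\mathbb R^d$

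$$\psi(y)=\int_0^{\|y\|}\beta_M(1-\eta)\,d\eta\quad(\|y\|\le1),\qquad \psi(y)=\infty\quad(\|y\|>1).$$

This function is convex. We have $r\in\partial\psi(y)$ exactly when $y=(1-\alpha)u$ and $r=\beta u$ for a unit vector $u$ and some $(\alpha,\beta)\in\Gamma_M$. We then call $(y,r)$ an *$M$-pair*, and write $\eta=1-\alpha$.

Using convex conjugates, let

$$e=\Big(\psi+\frac M2\|\cdot\|^2\Big)^*,\qquad h=e+\frac M2\|\cdot\|^2. \tag{2.5}$$

Thus $\nabla e(v)=y$ exactly when $v=r+My$ for an $M$-pair $(y,r)$. To evaluate $\nabla e$ or $(\nabla h)^{-1}$, one intersects a line with $\Gamma_M$, which takes a scalar quadratic equation. Put

$$\|w\|_v^2=\frac{w^T\nabla^2h(v)w}{\mu},\qquad B(v,v')=h(v)-h(v')-\langle\nabla h(v'),v-v'\rangle .$$

**Lemma 2.1.** *The function $h$ is twice continuously differentiable and has the following properties.*

(i) *$MI\preceq\nabla^2h\preceq(2/M)I$. Moreover, $\nabla^2h(v)\preceq3\nabla^2e(v)$ if $\|v\|\le M+0.3t$.*

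(ii) *If $\|w\|_v$ is below a suitable absolute constant, then*
$$(1-C\|w\|_v)\nabla^2h(v)\preceq\nabla^2h(v+w)\preceq(1+C\|w\|_v)\nabla^2h(v).$$

(iii) *If $\min\{B(v,v'),B(v',v)\}\le X$ and $X/\mu$ is below a suitable absolute constant, then $\|v-v'\|_{v'}^2\le CX/\mu$.*

**Proof.** Write $v=\tau u$, where $\tau=\beta+M\eta$. The eigenvalues of $\nabla^2h(v)$ along $u$ and orthogonal to $u$ are

$$h_1=M+\frac1{\chi+M},\qquad h_2=M+\frac\eta\tau .$$

They are continuous, and both equal $M+1/M$ where $\beta=0$. Since $\beta$ is a convex function of $\eta$ that vanishes at zero, we have $\beta\le\chi\eta$. Therefore $M\le h_1\le h_2\le2/M$.

If $\beta\ge t/3$, then $\tau\ge t/3+M(1-t)>M+0.3t$. So $\beta<t/3$ in the ball of (i). On the arc this gives $\xi\le\kappa$ and $\chi\le(2+\kappa^2)/3\le1/M$. Thus $\nabla^2e\succeq(M/2)I$ throughout the ball, which proves (i).

Let primes denote derivatives in $\tau$. On the arc, $d\tau/d\xi=(\chi+M)t(\kappa+2\xi)/D^2$. By (2.4),

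$$|h_1'|\le\frac{2\chi D^2}{t\xi(\kappa+2\xi)(\chi+M)^3}.$$

Up to absolute constants, we obtain the following sizes and bounds.

| Range | $\chi$ | $D$ | $h_1$ | Upper bound on $\lvert h_1'\rvert$ | Lower bound on $\tau$ |
|---|---|---|---|---|---|
| $\xi\le1/\kappa$ | $\xi/\kappa$ | $1$ | $\kappa^2$ | $\kappa^4/t$ | $\kappa^{-2}$ |
| $1/\kappa\le\xi\le\kappa$ | $\xi^2$ | $\kappa\xi$ | $\xi^{-2}$ | $\kappa/(t\xi^3)$ | $t\xi/\kappa$ |
| $\xi\ge\kappa$ | $\kappa\xi$ | $\xi^2$ | $\kappa^{-2}$ | $1/(t\kappa^2)$ | $t$ |

Since $\sqrt\mu=t/\kappa$, every row gives $|h_1'|\le Ch_1^{3/2}/\sqrt\mu$ and $1/\tau\le C\sqrt{h_1/\mu}$. Both inequalities also hold where $\alpha=0$. From $h_2'=(h_1-h_2)/\tau$ we get $|h_2'|\le Ch_2\sqrt{h_1/\mu}$. Where $\beta=0$, the Hessian is constant.

Write $w=w_1u+w_2$ with $w_2\perp u$. Away from the two spheres corresponding to the ends of the arc, the derivative of the Hessian in direction $w$ is

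$$h_1'w_1uu^T+h_2'w_1(I-uu^T)+h_2'(w_2u^T+uw_2^T).$$

After multiplication on both sides by $\nabla^2h(v)^{-1/2}$, its norm is at most

$$\frac{|h_1'w_1|}{h_1}+\frac{|h_2'w_1|}{h_2}+\frac{|h_2'|\,\|w_2\|}{\sqrt{h_1h_2}}\le C\|w\|_v .$$

A line meets the two spheres in finitely many points. Along the segment from $v$ to $v+w$, the local norm $\ell$ of $w$ therefore satisfies $|\dot\ell|\le C\ell^2$. It stays below $2\|w\|_v$ if $\|w\|_v$ is small. Integrating the bound on the derivative of the Hessian gives (ii).

By (ii), $B(v+w,v)\asymp\mu\|w\|_v^2$ for small $\|w\|_v$. Also, $B(v+w,v)$ is nondecreasing along rays in $w$. Together with the equivalence of nearby local norms, this gives (iii). ∎

For block vectors we put $\|w\|_v^2=\sum_i\|w_i\|_{v_i}^2$. Part (ii) then also holds for the block diagonal Hessian.

## 3. Proximal subproblems and a predictor

For a center $c=(c',c'')\in\mathbb R^{md}\times\mathbb R^{md}$, let $S(M,c)$ be the strongly convex problem

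$$\min_{\rho\in b+L}\ \Phi(\rho)=\sum_ie(\rho_i+Mc_i'')+\frac M2\|\rho-c'\|^2. \tag{3.1}$$

With each $\rho$ we associate

$$v=\rho+Mc'',\qquad y_i=\nabla e(v_i),\qquad r=v-My,\qquad z=(\rho,y).$$

The exact solution $\hat z(M,c)$ is characterized by the conditions that $\rho\in b+L$, that all $(y_i,r_i)$ are $M$-pairs, and that

$$y+M(\rho-c')\in L^\perp,\qquad \rho-r=M(y-c''). \tag{3.2}$$

At this solution put $p=\hat z-c$ and $\Omega=\sum_i\alpha_i\beta_i$. Take two exact solutions, possibly for different $M$ and $c$, and let $\Delta$ denote differences between them. Since $\Delta\rho\in L$, conditions (3.2) give

$$\langle\Delta y,\Delta r\rangle=-\langle\Delta(Mp),\Delta\hat z\rangle. \tag{3.3}$$

The identity remains valid if one of the two points is an optimal pair, with $r=\rho^*$ and $Mp=0$.

Fix an optimal pair $z^*$, and let $k=\#\{i:\gamma_i<2t\}$.

**Lemma 3.1.** *At the solution of $S(M,c)$,*

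$$\sum_i\big[(1-\|y_i^*\|)\beta_i+\|\rho_i^*\|\alpha_i\big]\le\Omega-M\langle p,\hat z-z^*\rangle, \tag{3.4}$$

$$\Omega\le2k\mu-M\langle p,\hat z-z^*\rangle, \tag{3.5}$$

$$\|\hat z-z^*\|^2+\|p\|^2\le\|c-z^*\|^2+4kt^2. \tag{3.6}$$

**Proof.** Since $\langle y_i^*,\rho_i^*\rangle=\|\rho_i^*\|$, the Cauchy–Schwarz inequality gives

$$\langle y_i-y_i^*,r_i-\rho_i^*\rangle\ge-\alpha_i\beta_i+(1-\|y_i^*\|)\beta_i+\|\rho_i^*\|\alpha_i .$$

Summing and using (3.3) proves (3.4).

If $\alpha_i\beta_i>0$, then $\min\{\alpha_i,\beta_i\}\ge\alpha_i\beta_i/t$. So the $i$th summand in (3.4) is at least $2\alpha_i\beta_i$ when $\gamma_i\ge2t$. For the other $k$ indices it is at least $2\alpha_i\beta_i-2\mu$. This proves (3.5). Since $\Omega\ge0$, we get $\langle p,\hat z-z^*\rangle\le2kt^2$, which is (3.6). ∎

Call $\rho\in b+L$ *accepted* for $S(M,c)$ if $\|P\nabla\Phi(\rho)\|\le\mu^6$. By strong convexity and $\mu\le M$, the errors in $\rho$, $r$ and $y$ are then at most $\mu^5$, $\mu^5$ and $\mu^4$, respectively.

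A *Newton step* from a point $\rho$, which need not lie in $b+L$, minimizes over $b+L$ the second-order Taylor polynomial of $\Phi$ at $\rho$. It takes one solve.

**Lemma 3.2.** *Let $\hat v$ belong to the solution of $S(M,c)$. If $\|v-\hat v\|_{\hat v}$ is below a suitable absolute constant, then $\lceil\log_2(7\log_2(1/\mu))\rceil$ Newton steps from $v-Mc''$ produce an accepted point.*

**Proof.** Let $\rho^+$ be the result of one step from $\rho$. Then $\rho^+-\hat\rho\in L$, and

$$\nabla\Phi(\rho)+\nabla^2\Phi(\rho)(\rho^+-\rho)-\nabla\Phi(\hat\rho)\in L^\perp .$$

Take the inner product with $\rho^+-\hat\rho$ and use Lemma 2.1(ii). This gives $\|\rho^+-\hat\rho\|_{\hat v}\le C\|\rho-\hat\rho\|_{\hat v}^2$. After the stated number of steps, the error in this norm is at most $\mu^7$. By Lemma 2.1(i), the projected gradient then has norm at most $(2t/M)\mu^7\le\mu^6$. ∎

Consecutive solutions in our algorithm may be far apart in the local norm, so we need a predictor. For the rest of this section we consider a single block.

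Let $M\le M^-\le\min\{\exp(\vartheta)M,10^{-4}\}$. Let $(y_0,r_0)$ be an $M^-$-pair and $(y_1,r_1)$ an $M$-pair, and put $v_1=r_1+My_1$. The subscripts $0$ and $1$ on $\alpha,\beta,\eta,u$ refer to these pairs. All functions are formed with $M$. Define the Fenchel gap

$$G(r,y)=\psi^*(r)+\psi(y)-\langle r,y\rangle\ge0 .$$

It vanishes at $M$-pairs.

**Lemma 3.3.**

(i) *There is a point $(\alpha',\beta_0)\in\Gamma_M$ with $0\le\alpha_0-\alpha'\le\vartheta\alpha_0$. Moreover, $G(r_0,y_0)\le\vartheta^2\alpha_0\beta_0$.*

(ii) *If $\beta_0\le t/100$ and $G(r_1,y_0)\le\mu$, then $\beta_1\le t/4$.*

**Proof.** (i) If $\alpha_0\beta_0=0$, then $(y_0,r_0)$ is an $M$-pair and there is nothing to prove. Otherwise, consider the increasing function $\alpha\mapsto\alpha\beta_0-M(t-\alpha-\beta_0)_+^2$. It is nonnegative at $\alpha_0$ and nonpositive at $\exp(-\vartheta)\alpha_0$, which gives $\alpha'$. In the same way, there is a point $(\alpha_0,\beta')\in\Gamma_M$ with $0\le\beta_0-\beta'\le\vartheta\beta_0$.

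Put $y'=(1-\alpha')u_0$ and $r'=\beta'u_0$. Since $G(r_0,y')=G(r',y_0)=0$,

$$G(r_0,y_0)+G(r',y')=\langle r_0-r',y'-y_0\rangle\le\vartheta^2\alpha_0\beta_0 .$$

(ii) We have $\alpha_0\ge25Mt$, since otherwise

$$\alpha_0\beta_0<Mt^2/4\le M^-(t-\alpha_0-\beta_0)^2 .$$

Let $y=(1-5Mt)u_1$. Then $\|y\|-\eta_0\ge20Mt$ and $\beta_M(5Mt)\le t/5$. Hence

$$\mu\ge G(r_1,y_0)\ge\langle r_1,y-y_0\rangle-\psi(y)+\psi(y_0)\ge(\|y\|-\eta_0)(\beta_1-t/5).$$

Thus $\beta_1\le t/5+t/20$. ∎

**Definition 3.1.** Given $(y_0,r_0)$ and estimates $\tilde y,\tilde v$ of $y_1,v_1$, the *predictor* $v^\circ$ is defined as follows. If $\|r_0\|\le t/200$, let

$$v^\circ=r_0+M\tilde y. \tag{3.7}$$

Otherwise, let

$$\omega=\|\tilde v-M\tilde y\|+3t,\qquad a=\omega y_0+M\tilde y,\qquad u^\circ=\frac a{\|a\|},$$

$$v^\circ=(\nabla h)^{-1}\big(\|y_0\|u^\circ+M\tilde v\big). \tag{3.8}$$

If $a=0$, take any unit vector as $u^\circ$.

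**Lemma 3.4.** *Suppose that*

$$X:=G(r_1,y_0)+G(r_0,y_1)+M\|y_1-\tilde y\|^2+M\|v_1-\tilde v\|^2+\vartheta^2\alpha_0\beta_0\le\delta_1\mu .$$

*Let $v^\circ$ be computed from data within distance $\epsilon\le\delta_1t$ of $(y_0,r_0,\tilde y,\tilde v)$. Then*

$$\|v^\circ-v_1\|_{v_1}^2\le C\big(X/\mu+\epsilon^2/\mu^4\big).$$

**Proof.** If (3.7) is selected, then $\beta_0\le t/100$. If (3.8) is selected, then $\beta_0\ge t/400$. We first analyze each formula with exact data under the corresponding inequality. Note that $\|y_1-\tilde y\|\le t$ and $\|v_1-\tilde v\|\le t$.

*Case 1: formula (3.7).* By Lemma 3.3(ii), both $v^\circ$ and $v_1$ lie in the ball of Lemma 2.1(i). Since $e$ is the infimal convolution of $\psi^*$ and $\|\cdot\|^2/(2M)$, we have $e(v^\circ)\le\psi^*(r_0)+M\|\tilde y\|^2/2$. Therefore

$$B(v^\circ,v_1)\le3\big[e(v^\circ)+e^*(y_1)-\langle y_1,v^\circ\rangle\big]\le3\Big[G(r_0,y_1)+\frac M2\|\tilde y-y_1\|^2\Big]\le3X .$$

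*Case 2: formula (3.8).* Here $\alpha_0\le400M^-t\le t/25$. For unit vectors $u,u'$ we can write

$$G(\beta u,\eta u')=g(\beta,\eta)+\tfrac12\beta\eta\|u-u'\|^2, \tag{3.9}$$

where $g\ge0$ is the Fenchel gap of the radial profile of $\psi$.

We first bound the change in length of $y$. If $\alpha\le t/3$, then $\xi\ge1/\kappa$ and so $\chi\ge M$. Thus the profile is $M$-strongly convex on $[1-t/3,1]$. With $\alpha'\le t/25$ as in Lemma 3.3,

$$X\ge g(\beta_0,\eta_1)\ge\frac M2\min\{|\alpha_1-\alpha'|,\ t/4\}^2 .$$

For $\delta_1<1/32$, the minimum is its first entry. Also $M(\alpha_0-\alpha')^2\le\vartheta^2M\alpha_0^2\le\vartheta^2\alpha_0\beta_0$. Consequently

$$M(\eta_1-\eta_0)^2\le CX,\qquad \eta_0,\eta_1\ge\tfrac12 . \tag{3.10}$$

Next we bound the error in direction. By (3.9), $(\beta_0+\beta_1)\|u_0-u_1\|^2\le4X$. Since $\beta_1\le\omega\le\beta_1+5t\le C(\beta_0+\beta_1)$, the Cauchy–Schwarz inequality gives

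$$\|a-(\omega\eta_0+M\eta_1)u_1\|\le\omega\|u_0-u_1\|+M\|\tilde y-y_1\|\le C\sqrt{(\omega+M)X}.$$

As $X\le\delta_1M$, it follows that

$$\|a\|\ge\frac{\omega+M}4,\qquad (\omega+M)\|u^\circ-u_1\|^2\le CX. \tag{3.11}$$

Put $y^\circ=\eta_0u^\circ$. From (3.9)–(3.11) and $g(\beta_1,\eta_0)\le X$ we obtain

$$G(r_1,y^\circ)+M\|y_1-y^\circ\|^2\le CX .$$

The function

$$v\mapsto e(v)+e^*(y^\circ)-\langle y^\circ,v\rangle+\frac M2\|v-\tilde v\|^2$$

is nonnegative, differs from $h$ by an affine function, and is minimized at $v^\circ$. Hence $B(v_1,v^\circ)$ is at most its value at $v_1$:

$$B(v_1,v^\circ)\le G(r_1,y^\circ)+\frac M2\|y_1-y^\circ\|^2+\frac M2\|v_1-\tilde v\|^2\le CX .$$

In both cases, Lemma 2.1(iii) proves the claim for exact data.

Now perturb the data by $\epsilon$. Then (3.7) changes by at most $2\epsilon$. In (3.8), the vector $a$ changes by at most $C(\omega+1)\epsilon$. By (3.11) and $\omega\ge3t$, the vector $u^\circ$ changes by at most $C\epsilon/t$. Since $(\nabla h)^{-1}$ is $(1/M)$-Lipschitz, $v^\circ$ changes by at most $C\epsilon/\mu$. Finally, $\|w\|_{v_1}^2\le2\|w\|^2/\mu^2$ by Lemma 2.1(i). ∎

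## 4. A primal–dual algorithm and its complexity

The algorithm also tries regularized Newton steps for $F=0$. Let $\zeta=(\rho,s)$ and $\nu=\|F(\zeta)\|\in(0,1]$. Let $V$ be block diagonal, with $V_i=I$ if $\|s_i\|\le1$, and $V_i=I/\|s_i\|-s_is_i^T/\|s_i\|^3$ otherwise. The step $\Delta\zeta=(\Delta\rho,\Delta s)\in L\times\mathbb R^{md}$ solves

$$\big(PV\Delta s+\nu\Delta\rho,\ (I-V+\nu V)\Delta s-\Delta\rho\big)=-F(\zeta). \tag{4.1}$$

Eliminating $\Delta s$ leaves one solve, with $W=\nu I+V(I-V+\nu V)^{-1}$.

**Algorithm 4.1**

*Step 0.* Choose $t,\theta\in(0,\delta_0]$ and a reference point $\bar z\in\mathbb R^{2md}$. Set $\lambda=24\theta$ and $M_0=10^{-4}$.

Form an auxiliary problem from $S(M_0,\bar z)$ by keeping $\psi$ and replacing $M$ by $\lambda M_0$ in (2.5), (3.1) and the definition of the associated vectors. Solve it until its projected gradient has norm at most $t(\lambda M_0)^2/2$, and call the result $z'$. Put $c_0=(1-\lambda)z'+\lambda\bar z$, and compute an accepted point of $S(M_0,c_0)$. For both problems use Nesterov's accelerated gradient method on $b+L$, started at the projection of the first component of $\bar z$.

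Set $j=0$. In what follows, $z_j=(\rho_j,y_j)$ and $r_j$ denote the vectors associated with the accepted point of $S(M_j,c_j)$.

*Step 1.* Set $\zeta=(\rho_j,y_j+r_j)$ and record it. Write $\nu=\|F(\zeta)\|$ for the current $\zeta$, and stop whenever $\nu=0$. While $(j+1)\nu\le1/2$, solve (4.1) and test whether

$$\|\Delta\zeta\|\le(j+1)\nu,\qquad \|F(\zeta+\Delta\zeta)\|\le(j+1)\nu^2. \tag{4.2}$$

If so, replace $\zeta$ by $\zeta+\Delta\zeta$ and record it. If not, leave the loop.

*Step 2.* Set

$$c_{j+1}=(1-\lambda)z_j+\lambda\bar z,\qquad q=c_{j+1}-c_j,\qquad M_{j+1}=\exp(-\theta)M_j,\qquad K=1.$$

*Step 3.* Starting from $z_j$ and $r_j$, treat in turn the problems $S(M^l,c^l)$, where

$$M^l=\exp(-\theta l/K)M_j,\qquad c^l=c_j+lq/K,\qquad l=1,\dots,K.$$

Let $z=(\rho,y)$ and $r$ come from the preceding problem. Set $(\tilde\rho,\tilde y)=z+q/K$ and $\tilde v=\tilde\rho+M^l(c^l)''$. Compute the predictor blockwise from $(y,r,\tilde y,\tilde v)$, and take from it the number of Newton steps given in Lemma 3.2.

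If some result is not accepted, double $K$ and restart Step 3. Otherwise let $z_{j+1},r_{j+1}$ be the last result.

*Step 4.* Increase $j$ by one and return to Step 1.

For the analysis put

$$R=\|\bar z-z^*\|,\qquad Z^2=(R+t/\lambda)^2+4kt^2/\lambda,$$

$$\hat z_j=\hat z(M_j,c_j),\qquad Q_j=(1-\lambda)\hat z_j+\lambda\bar z-c_j .$$

Acceptance implies $\|z_j-\hat z_j\|\le t$. Hence $\|q-Q_j\|\le t$ in Step 2.

**Lemma 4.1.** *Step 0 takes $O(\theta^{-1}\ln(Z/(t\theta)))$ solves, and $\|Q_0\|\le2t$. For $S(M_0,c_0)$ and every subproblem in Step 3,*

$$\|\hat z-z^*\|^2+\|p\|^2\le Z^2,\qquad \Omega\le M(2kt^2+Z\|p\|)\le2MZ^2. \tag{4.3}$$

**Proof.** Let $z^\sharp$ solve the auxiliary problem, and put $c^\sharp=(1-\lambda)z^\sharp+\lambda\bar z$. Since $M_0(z^\sharp-c^\sharp)=\lambda M_0(z^\sharp-\bar z)$, conditions (3.2) show that $z^\sharp=\hat z(M_0,c^\sharp)$. By (3.6) and convexity,

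$$\|z^\sharp-z^*\|^2\le(1-\lambda)\|z^\sharp-z^*\|^2+\lambda R^2+4kt^2 .$$

So $\|z^\sharp-z^*\|\le Z$. The stopping rule in Step 0 gives $\|z'-z^\sharp\|\le t$.

Whenever $\|z-z^*\|\le Z$ and $\|z''-z\|\le t$, convexity gives

$$\|(1-\lambda)z''+\lambda\bar z-z^*\|^2\le(1-\lambda)Z^2+\lambda(R+t/\lambda)^2=Z^2-4kt^2 .$$

By (3.6) and induction, $\|c_j-z^*\|^2\le Z^2-4kt^2$ for every $j$. The same holds for the intermediate centers, so (4.3) follows from Lemma 3.1.

By (3.3) and the monotonicity of $\partial\psi$, the map $c\mapsto\hat z(M_0,c)$ is nonexpansive. So is the map $c\mapsto(1-\lambda)\hat z(M_0,c)+\lambda\bar z$, which fixes $c^\sharp$. Thus $\|Q_0\|\le2\|c_0-c^\sharp\|\le2t$.

The auxiliary objective is $\lambda M_0$-strongly convex, and its gradient is $2/(\lambda M_0)$-Lipschitz. For $S(M_0,c_0)$, both constants are absolute. In each case the initial distance to the minimizer is at most $2Z$. The accelerated gradient method halves its error bound in a number of iterations proportional to the square root of the ratio of these two constants [15, Section 2.2]. This gives the stated cost. ∎

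The next lemma bounds the number of subproblems in Step 3 by a quantity that telescopes.

**Lemma 4.2.** *There are numbers $E_j\ge0$ such that Step 3 of iteration $j$ succeeds for every $K\ge CE_j$, and*

$$\sum_{j<J}E_j\le CJ\Big(1+\theta^2k+\frac{\theta^3R^2}{t^2}\Big)\qquad(J\ge1).$$

**Proof.** Fix $j$ and $K$, and put $\vartheta=\theta/K$. A superscript $l=0,\dots,K$ refers to the exact solution of $S(M^l,c^l)$. Let

$$\Delta^l=p^l-p^{l-1}=\hat z^l-\hat z^{l-1}-q/K,\qquad \Delta=\sum_{l=1}^K\Delta^l .$$

With $G$ formed from $M^l$, define

$$X^l=\sum_i\big[G(r_i^l,y_i^{l-1})+G(r_i^{l-1},y_i^l)\big]+M^l\|\Delta^l\|^2+\vartheta^2\Omega^{l-1}.$$

This is the sum over the blocks of the quantities $X$ in Lemma 3.4, when the estimates are formed from the exact preceding solution. Put

$$T=K\sum_{l=1}^K\frac{X^l}{M^l}.$$

Then $\sum_l\|\Delta^l\|\le\sqrt T$. We bound $T$ independently of $K$.

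The sum over $i$ in $X^l$ equals

$$\langle y^l-y^{l-1},r^l-r^{l-1}\rangle+\sum_iG(r_i^{l-1},y_i^{l-1}).$$

The last sum is at most $\vartheta^2\Omega^{l-1}$ by Lemma 3.3(i). By (3.3), the inner product equals

$$-M^l\big\langle\Delta^l-(\exp(\vartheta)-1)p^{l-1},\ \Delta^l+q/K\big\rangle .$$

Write $\bar p=\max_l\|p^l\|$. Using (4.3) and $M^{l-1}\le2M^l$, we obtain

$$\frac{X^l}{M^l}\le-\frac{\langle\Delta^l,q\rangle}K+2\vartheta\bar p\Big(\|\Delta^l\|+\frac{\|q\|}K\Big)+4\vartheta^2(2kt^2+\bar pZ).$$

Multiply by $K$ and sum over $l$:

$$T\le-\langle\Delta,q\rangle+2\theta\bar p\big(\sqrt T+\|q\|+2\theta Z\big)+8\theta^2kt^2 .$$

We have $p^0=Q_j+\lambda(\hat z_j-\bar z)$, $\|\hat z_j-\bar z\|\le2Z$ and $t\le\lambda Z$. Hence $\bar p\le\sqrt T+\|q\|+3\lambda Z$, and

$$(1-6\theta)T\le-\langle\Delta,q\rangle+6\theta\|q\|^2+54\theta\lambda^2Z^2+8\theta^2kt^2. \tag{4.4}$$

Next put $Y=Q_{j+1}-Q_j=(1-\lambda)\Delta-\lambda q$. By convexity, $\|Y\|^2\le(1-\lambda)T+\lambda\|q\|^2$. Since $\|Q_j-q\|\le t$,

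$$\begin{aligned}\|Q_{j+1}\|^2-\|Q_j\|^2&\le2\langle Y,q\rangle+\tfrac32\|Y\|^2+2t^2\\&\le(1-\lambda)\big[2\langle\Delta,q\rangle+\tfrac32T\big]-\tfrac\lambda2\|q\|^2+2t^2 .\end{aligned}$$

Insert the bound on $\langle\Delta,q\rangle$ from (4.4). The resulting coefficient of $\|q\|^2$ is nonpositive because $\lambda=24\theta$. The coefficient of $T$ is $-(1-\lambda)(\frac12-12\theta)$, which is at most $-\frac14$ because $\theta\le1/100$. Therefore

$$T\le t^2E_j:=4\big(\|Q_j\|^2-\|Q_{j+1}\|^2+108\theta\lambda^2Z^2+16\theta^2kt^2+2t^2\big).$$

The right side does not depend on $K$, and $E_j\ge0$ because $T\ge0$. The bound on $\sum_jE_j$ follows from $\|Q_0\|\le2t$ and

$$\theta\lambda^2Z^2\le C(\theta^3R^2+\theta t^2+\theta^2kt^2).$$

Finally, put $\mu_l=M^lt^2$. Then $X^l/\mu_l\le E_j/K$ for every $l$. Suppose that the result for $l-1$ was accepted. The data of the predictor then have total error $O(\mu_l^4)$. If $K\ge CE_j$, Lemma 3.4 applies to every block and gives

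$$\|v^\circ-v^l\|_{v^l}^2\le C(E_j/K+\mu_l^4).$$

If the constant in $K\ge CE_j$ is large enough and $\delta_0$ is small enough, Lemma 3.2 shows that the result for $l$ is accepted. Induction on $l$ completes the proof. ∎

**Theorem 4.1.** *Let $t,\theta\in(0,\delta_0]$ and let $\bar z$ be arbitrary.*

(i) *Algorithm 4.1 is well defined. Either it stops at a zero of $F$, or the recorded sequence is infinite and bounded and $F$ tends to zero along it. Each accumulation point $(\rho,s)$ gives an optimal pair $(\rho,\Pi(s))$.*

(ii) *Let $z^*$ be any optimal pair, $R=\|\bar z-z^*\|$ and $k=\#\{i:\gamma_i<2t\}$. For $0<\varepsilon<1$, a point with $\|F\|\le\varepsilon$ is recorded within the number of solves given in (1.4).*

(iii) *In (ii), $k$ and $R$ may be replaced by upper bounds. If $\theta=\delta_0/(1+\sqrt k+(R/t)^{2/3})$ for these bounds, the number of solves is*

$$O\Big(\big(1+\sqrt k+(R/t)^{2/3}\big)\Lambda\ln\Lambda\Big).$$

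**Proof.** Step 3 ends by Lemma 4.2.

At an exact solution of a subproblem, put $s=y+r$. Then $\|\Pi(s)_i-y_i\|=\min\{\alpha_i,\beta_i\}$, so $\|\Pi(s)-y\|^2\le\Omega$. By (3.2) and (4.3),

$$\|F(\rho,s)\|\le M\|p\|+\sqrt{2\Omega}\le3Z\sqrt M .$$

Let $\zeta_j$ be the first point recorded in iteration $j$. These points are bounded by (4.3). Allowing for the error of an accepted point,

$$\|F(\zeta_j)\|\le4Z\sqrt{M_0}\,\exp(-\theta j/2). \tag{4.5}$$

Within the loop of Step 1, each recorded value of $(j+1)\nu\le1/2$ is at most the square of the preceding one. The total displacement in the loop is therefore at most one. This proves (i).

By (4.5), accuracy $\varepsilon$ is reached after $J=O(\Lambda/\theta)$ iterations, and $\ln(1/\mu)=O(\Lambda)$ during them. Each subproblem in Step 3 thus costs $O(\ln\Lambda)$ solves. So does each execution of Step 1, until accuracy $\varepsilon$ is reached. Including failed values of $K$, iteration $j$ treats $O(1+E_j)$ subproblems. Lemmas 4.1 and 4.2 now give (ii), and substitution gives (iii). ∎

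**Remark.** Suppose that $\|\rho^*\|^2=O(m)$, and take $\bar z=0$. If all but $O(m^{2/3})$ margins exceed a fixed positive constant, the cost is $m^{1/3}$ up to logarithmic factors.

For a general instance, take any $x^0$ and scale $b$ and $x^0$ so that $f(x^0)\le\sqrt m$. Then $R=O(\sqrt m)$ for $\bar z=0$. The choices $k=m$ and $t=\delta_0$ recover the order $\sqrt m$ of [20].

## 5. Quadratic convergence

Let $J(\zeta)$ be the linear map on the left of (4.1) with $\nu=0$. It belongs to the B-subdifferential $\partial_BF(\zeta)$, which is the set of limits of Jacobians of $F$ at points tending to $\zeta$. The full map in (4.1) is $J_\nu=J(\zeta)+\nu U$, where $\|U\|\le1$. A zero $(\rho^*,s^*)$ of $F$ corresponds to a strictly complementary pair exactly when $\|s_i^*\|\ne1$ for all $i$.

**Lemma 5.1.** *Let $F(\zeta^*)=0$. Suppose that $\zeta^*$ is strictly complementary, or that every element of $\partial_BF(\zeta^*)$ is nonsingular. Then there is a constant $C_*$ such that, for all $\zeta$ near $\zeta^*$ with $\nu=\|F(\zeta)\|>0$,*

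$$\|\Delta\zeta\|\le C_*\nu,\qquad \|F(\zeta+\Delta\zeta)\|\le C_*\nu^2 .$$

**Proof.** In this proof, constants may depend on $\zeta^*$ and on the problem.

Under the second hypothesis, $J(\zeta)^{-1}$ and $J_\nu^{-1}$ are bounded near $\zeta^*$. Strong semismoothness gives

$$F(\zeta)=J(\zeta)(\zeta-\zeta^*)+O(\|\zeta-\zeta^*\|^2).$$

So $\nu$ and $\|\zeta-\zeta^*\|$ are comparable, and $\|\zeta+\Delta\zeta-\zeta^*\|=O(\nu^2)$. The claim follows.

Under the first hypothesis, $F$ is smooth near $\zeta^*$. Let $(\dot\rho,\dot s)\in\ker F'(\zeta^*)$. Then $V\dot s\in L^\perp$ and $(I-V)\dot s=\dot\rho\in L$, so $\langle V\dot s,(I-V)\dot s\rangle=0$. This forces $\dot s_i$ to be parallel to $s_i^*$ whenever $\|s_i^*\|>1$. Along such directions $\Pi$ is locally affine. Therefore $F$ vanishes near $\zeta^*$ on the affine space $\zeta^*+\ker F'(\zeta^*)$.

Let $\bar\zeta$ be the projection of $\zeta$ onto this space. Then

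$$F(\zeta)=F'(\zeta^*)(\zeta-\bar\zeta)+o(\|\zeta-\bar\zeta\|),$$

and hence $\|\zeta-\bar\zeta\|=O(\nu)$.

If $J_\nu(\dot\rho,\dot s)=g$, then

$$\langle g,(\dot\rho,V\dot s)\rangle=\nu\|\dot\rho\|^2+\nu\|V\dot s\|^2+\langle V\dot s,(I-V)\dot s\rangle .$$

The last term is nonnegative, so $\|(\dot\rho,V\dot s)\|\le\|g\|/\nu$. The second block of the equation then bounds $(I-V)\dot s$. Thus $\|J_\nu^{-1}\|=O(1/\nu)$. It follows that

$$\Delta\zeta-(\bar\zeta-\zeta)=-J_\nu^{-1}\big[F(\zeta)+J(\zeta)(\bar\zeta-\zeta)+\nu U(\bar\zeta-\zeta)\big]=O(\nu).$$

Hence $\|\Delta\zeta\|=O(\nu)$, and $F(\zeta+\Delta\zeta)=-\nu U\Delta\zeta+O(\|\Delta\zeta\|^2)=O(\nu^2)$. ∎

**Theorem 5.1.** *Suppose that (1.1) has a strictly complementary optimal pair, or that every element of $\partial_BF$ is nonsingular at some zero of $F$. Then, for all $t,\theta\in(0,\delta_0]$ and all $\bar z$, Algorithm 4.1 stops at a zero of $F$, or its whole recorded sequence converges Q-quadratically to a zero of $F$.*

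**Proof.** Suppose first that the loop of Step 1 is infinite for some $j$. By (4.2), its iterates converge to a zero $\zeta^\infty$, and each satisfies $\|\zeta-\zeta^\infty\|\le2(j+1)\nu$. Since $\nu\le\sqrt2\|\zeta-\zeta^\infty\|$, consecutive iterates satisfy

$$\|\zeta^+-\zeta^\infty\|\le4(j+1)^2\|\zeta-\zeta^\infty\|^2 .$$

It remains to exclude the case $j\to\infty$. In that case the points $\zeta_j$ have an accumulation point $\zeta^*$, which is a zero of $F$. We claim that Lemma 5.1 applies at $\zeta^*$.

Under the second hypothesis, the given zero is isolated. The zero set is convex, so that zero is $\zeta^*$.

Under the first hypothesis, apply (3.4) and (4.3) with a strictly complementary pair $z^*$. At the exact solution of $S(M_j,c_j)$ they give

$$\gamma_i\min\{\alpha_i,\beta_i\}\le3M_jZ^2\qquad\text{for every }i.$$

By (2.3),

$$(t-\alpha_i-\beta_i)_+^2\le\frac{3Z^2}{\gamma_i}\max\{\alpha_i,\beta_i\}.$$

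So $\min\{\alpha_i,\beta_i\}\to0$, while $\max\{\alpha_i,\beta_i\}$ stays bounded away from zero. Since $\|y_i+r_i\|=1-\alpha_i+\beta_i$ and the errors of accepted points tend to zero, $\zeta^*$ is strictly complementary.

Now take $j$ so large that $j+1\ge C_*$, $(j+1)\|F(\zeta_j)\|\le1/2$, and $\zeta_j$ is sufficiently close to $\zeta^*$. This is possible by (4.5). By induction, all later steps of the loop satisfy (4.2), and the iterates stay within $2C_*\|F(\zeta_j)\|$ of $\zeta_j$. So the loop is never left unless the algorithm stops. This is a contradiction. ∎

## 6. Problems with random data

We now consider

$$\min_x\ \sum_{i=1}^mw_i\|\hat b_i-\hat A_i^Tx\|. \tag{6.1}$$

This is (1.1) with $b_i=w_i\hat b_i$ and $A_i=w_i\hat A_i$. The matrix $\hat A=[\hat A_1,\dots,\hat A_m]$ is an arbitrary fixed matrix of rank $n$.

**Assumption 6.1.** Let $0<\sigma\le1$. All the $w_i$ and $\hat b_i$ are independent. Each $w_i$ takes values in $[1,2]$ and has a density bounded by $1/\sigma$. Each $\hat b_i$ is Gaussian, with an arbitrary mean $\bar b_i$ and covariance $(\sigma^2/d)I$.

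**Lemma 6.1.** *Under Assumption 6.1, the margins are almost surely the same for all optimal pairs, and*

$$\Pr(\gamma_i\le\tau)\le4d\tau/\sigma\qquad(\tau>0).$$

**Proof.** Write $\hat r_i=\hat b_i-\hat A_i^Tx$ and $g_i=w_iy_i$. The optimality conditions are

$$\hat Ag=0,\qquad \|g_i\|\le w_i,\qquad \langle g_i,\hat r_i\rangle=w_i\|\hat r_i\| .$$

The optimal value is convex in $\hat b$, and every optimal $g$ is a subgradient. It is concave in $w$, and every optimal $(\|\hat r_i\|)_i$ is a supergradient. Convex functions are differentiable almost everywhere, so both vectors are almost surely unique. This proves the first claim.

We may assume that $\tau\le\sigma$. The sets below are semialgebraic, hence measurable.

*Case 1: $\hat r_i=0$.* Fix all data except $w_i$. Consider the values of $w_i$ for which $g$ is unique, some optimal $x$ has $\hat r_i=0$, and $\|g_i\|\ge(1-\tau)w_i$. Let $w<w'$ be two such values. The solution for $w$ remains optimal for $w'$. By uniqueness, $(1-\tau)w'\le\|g_i\|\le w$. Hence these values lie in an interval of length $2\tau$, which has probability at most $2\tau/\sigma$.

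*Case 2: $\hat r_i\ne0$.* Fix all data except $a=\hat b_i$. Let $\mathcal S_\tau$ be the set of $a$ for which some optimal $x$ has $\|\hat r_i\|>\tau$. Since $w_i\ge1$, it suffices to bound the probability of $\mathcal S_0\setminus\mathcal S_\tau$.

For $a\in\mathcal S_0$, every dual solution has $g_i=w_iu(a)$, where $u(a)=\hat r_i/\|\hat r_i\|$. The map $u$ is monotone, because $w_iu(a)$ is a subgradient of the optimal value. Put $\mathcal T(a)=a+\tau u(a)$. The same $x$ and $g$ are optimal at $\mathcal T(a)$, so

$$\mathcal T(\mathcal S_0)\subset\mathcal S_\tau\subset\mathcal S_0 .$$

By monotonicity, $\|\mathcal T(a)-\mathcal T(a')\|\ge\|a-a'\|$. So $\mathcal T$ is injective and does not decrease Lebesgue measure. If $\varphi$ is the density of $\hat b_i$, then

$$\Pr(\mathcal S_\tau)\ge\int_{\mathcal S_0}\varphi(\mathcal T(a))\,da\ge\int_{\mathcal S_0}\varphi(a)\Big(1-\frac{d\tau\|a-\bar b_i\|}{\sigma^2}-\frac{d\tau^2}{2\sigma^2}\Big)da .$$

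Since $\mathbb E\|\hat b_i-\bar b_i\|\le\sigma$, we get $\Pr(\mathcal S_0\setminus\mathcal S_\tau)\le2d\tau/\sigma$. Adding the two cases proves the lemma. ∎

Theorem 4.1 involves the Euclidean norm of $\rho^*$, while the objective controls only $\sum_i\|\rho_i^*\|$. For centered noise, the next lemma bridges this gap for every matrix.

**Lemma 6.2.** *Suppose that Assumption 6.1 holds and that $\bar b=\hat A^Tx_0$ for some $x_0$. For $0<\delta<1$, with probability at least $1-2\delta$, every optimal pair satisfies*

$$\|\rho^*\|^2\le C\delta^{-1}\sigma^2m\ln^2(3m/\delta).$$

**Proof.** By translating $x$, we may assume that $\bar b=0$. Fix $w$, and put $\ell=\ln(3m/\delta)$. For a nonempty set $I\subset\{1,\dots,m\}$, define a seminorm on $\mathbb R^{md}$ by

$$|a|_I=\min\Big\{\sum_{i\notin I}w_i\|a_i-\hat A_i^Tx\|:\ \hat A_i^Tx=0\ \text{for all }i\in I\Big\}.$$

It is $2\sqrt m$-Lipschitz. Let $x^*$ be optimal and $u^*=\hat A^Tx^*$. Then

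$$\sum_{i\in I}\|\rho_i^*\|+|\hat b-u^*|_I\le f^*\le\sum_{i\in I}w_i\|\hat b_i\|+|\hat b|_I. \tag{6.2}$$

On the range of $\hat A^T$, the kernel of $|\cdot|_I$ has codimension at most $d|I|$. The ball of radius $4\sigma m/\sqrt\delta$ in this seminormed space therefore has a $\sigma$-net of size at most $(1+8m/\sqrt\delta)^{d|I|}$. Add $0$ to the net, which does not depend on $\hat b$.

For each fixed $u$, convexity and the symmetry of $\hat b$ give $\mathbb E|\hat b-u|_I\ge\mathbb E|\hat b|_I$. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2\exp(-a^2/2)$ [2, Theorem 5.6]. Take a union bound over all $I$ and all net points. With probability at least $1-\delta$, every $|\hat b-u|_I$ with $u$ in the net is within $C\sigma\sqrt{m|I|\ell}$ of its mean.

By Markov's inequality, $\|\hat b\|\le\sigma\sqrt{m/\delta}$ with probability at least $1-\delta$. Assume that both events occur. Then $|\hat b|_I\le2\sigma m/\sqrt\delta$.

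If $u^*$ lies outside the ball, the triangle inequality gives $|\hat b-u^*|_I\ge|\hat b|_I$. If it lies inside, approximation by a net point gives

$$|\hat b|_I-|\hat b-u^*|_I\le C\sigma\sqrt{m|I|\ell}.$$

In either case, (6.2) yields

$$\sum_{i\in I}\|\rho_i^*\|\le C\sigma\sqrt{m|I|\ell/\delta}\qquad\text{for all }I.$$

So the $j$th largest of the numbers $\|\rho_i^*\|^2$ is at most $C\sigma^2m\ell/(\delta j)$. Summing over $j$ proves the lemma. ∎

**Theorem 6.1.** *Suppose that Assumption 6.1 holds, and let $0<\delta,\varepsilon<1$. Put $N=m^{3/7}(d/\sigma)^{2/7}$, and apply Algorithm 4.1 to (6.1) with*

$$\bar z=0,\qquad t=\delta_0m^{-1/7}(\sigma/d)^{3/7},\qquad \theta=\delta_0/N .$$

(i) *Almost surely, the algorithm stops at a zero of $F$ or converges Q-quadratically to one.*

(ii) *With probability at least $1-\delta$, it records a point with $\|F\|\le\varepsilon$ within*

$$O\Big(\Big(\frac1\delta+\frac{\|\rho^*\|^2}m\Big)N\Lambda_1\ln\Lambda_1\Big)$$

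*solves, where $\Lambda_1=\ln\big((16+\|\rho^*\|)md/(\sigma\varepsilon)\big)$.*

(iii) *If $\bar b$ lies in the range of $\hat A^T$, then with probability at least $1-3\delta$ it does so within*

$$O\big(\delta^{-1}N\Lambda_2^3\ln\Lambda_2\big)$$

*solves, where $\Lambda_2=\ln\big(16md/(\sigma\delta\varepsilon)\big)$. This bound does not depend on $\hat A$ or $n$.*

**Proof.** By Lemma 6.1, all margins are almost surely positive. So (i) follows from Theorem 5.1.

The same lemma gives $\mathbb Ek\le8mdt/\sigma=8\delta_0N^2$. Hence $k\le N^2/\delta$ with probability at least $1-\delta$. Also $R^2\le m+\|\rho^*\|^2$ and $m/t^2=N^3/\delta_0^2$. Therefore

$$\frac1\theta+\theta k+\frac{\theta^2R^2}{t^2}\le CN\Big(\frac1\delta+\frac{\|\rho^*\|^2}m\Big).$$

Theorem 4.1 gives (ii). Combining (ii) with Lemma 6.2 gives (iii). ∎

## 7. Conclusions

Algorithm 4.1 has the global and quadratic convergence established in [17], without the nonsingularity condition on the vanishing terms. Its cost is bounded in terms of the complementarity margins and the distance to a solution. For centered random data with fixed $d$ and $\sigma$, this lowers the exponent of $m$ from $1/2$ to $3/7$ for every matrix, while the dependence on the accuracy remains polylogarithmic.

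The bounds count linear systems in exact arithmetic. The absolute constants are large, and we have made no numerical experiments. We do not know whether $3/7$ is optimal, or whether the term $\|\rho^*\|^2/m$ can be removed from Theorem 6.1(ii).
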